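# The Dimension of Incremental Low Rank Approximation under Entrywise $\ell_p$ Error, $2\le p<\infty$

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online low rank approximation algorithm is *incremental* if it maintains a subspace that only grows, and approximates each column inside this subspace on arrival. Bhaskara, Lattanzi, Vassilvitskii and Zadimoghaddam gave such an algorithm for the Frobenius norm. Given $\xi\ge\mathrm{OPT}$, it has error $(1+\epsilon)\mathrm{OPT}+\epsilon\xi$ and dimension $O(kL^3/\epsilon^2)$, where $L$ bounds the logarithm of the ratio between the total mass of the input and $\xi$. We study how far this can be improved, both in the dimension and in the choice of norm.**

**For entrywise $\ell_p$ error with fixed $2\le p<\infty$, small $\epsilon$, and $\xi\ge\mathrm{OPT}$ and $L$ given, we show that the optimal dimension of a deterministic incremental algorithm is $k^{p/2}\epsilon^{1-p}L$, up to factors polylogarithmic in $k/\epsilon$. Randomized incremental algorithms need dimension $\Omega(k^{p/2}\epsilon^{2-p}L)$. Thus no incremental algorithm avoids the factor $L$, and a linear dependence on $k$ is impossible once $p>2$.**

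***Keywords*—low rank approximation; online algorithms; lower bounds**

## I. Introduction

Low rank approximation replaces the columns of a data matrix $A\in\mathbb R^{d\times n}$ by nearby points of a low dimensional subspace. The usual objective is the sum of the squared errors of the entries. When a large error in one entry matters more than many small ones, a higher power is appropriate. For fixed $2\le p<\infty$, let

$$\|A\|_p^p=\sum_{i,t}|A_{it}|^p,\qquad \mathrm{OPT}=\min_{\operatorname{rank}B\le k}\|A-B\|_p^p .$$

The case $p=2$ is Principal Component Analysis (PCA).

*Online model.* Bhaskara et al. [4] call an online PCA algorithm incremental if the subspace onto which it projects only grows. Their PCA algorithms have this property, as does the first algorithm of Boutsidis et al. [5], and it is what allows the two to be composed. The notion makes sense for every $p$.

**Definition I.1** (Incremental low rank approximation). *The columns $a_1,\dots,a_n$ of $A$ arrive in order. After seeing $a_t$, the algorithm chooses a subspace $V_t\supseteq V_{t-1}$ of $\mathbb R^d$, where $V_0=\{0\}$. Its dimension is $\dim V_n$, and its cost is*

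$$\mathrm{cost}=\sum_t\min_{v\in V_t}\|a_t-v\|_p^p .$$

Equivalently, the algorithm builds a factorization $A\approx\Phi Y$ in which no column of either factor is ever revised. The columns of $\Phi$ may be arbitrary vectors. For $p=2$ we can take them orthonormal, and then $Y$ is an online PCA embedding in the sense of [4], [5].

As in [4], the algorithm receives $k\ge1$, $\epsilon\in(0,1]$, a target error $\xi>0$, and a number $L\ge1$ with $\|A\|_p^p\le e^L\xi$. Its goal is

$$\mathrm{cost}\le(1+\epsilon)\mathrm{OPT}+\epsilon\xi .\tag{1}$$

We call $A$ *admissible* if $\|A\|_p^p\le e^L\xi$ and $\mathrm{OPT}\le\xi$.

*Prior work.* For $p=2$, the algorithm of [4] achieves (1) with constant probability. Its dimension is $O(kL^3/\epsilon^2)$ on admissible inputs and $O(kL^4/\epsilon^2)$ in general. Lemma VI.1 of [4] gives an input with $k=1$ on which residual based sampling selects $\Omega(L/\log L)$ columns. That example concerns one sampling rule. It leaves open what other incremental algorithms can achieve, and whether the guarantee extends beyond the Frobenius norm.

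### A. Our contributions

Throughout, implicit constants depend only on $p$.

*1) Lower bounds:*

**Theorem I.2.** *For every $2\le p<\infty$ there is $\epsilon_0>0$ such that the following hold for all $k\ge1$, $L\ge1$, $\xi>0$ and $0<\epsilon\le\epsilon_0$.*

1. *A deterministic incremental algorithm that satisfies (1) on all admissible inputs has dimension $\Omega(k^{p/2}\epsilon^{1-p}L)$ on one of them.*
2. *A randomized incremental algorithm that satisfies (1) with probability at least $1/2$ on each admissible input has expected dimension $\Omega(k^{p/2}\epsilon^{2-p}L)$ on one of them.*

*The hard inputs have $d,n\le\mathrm{poly}(k,L,1/\epsilon)$.*

*2) A matching algorithm:*

**Theorem I.3.** *For every $2\le p<\infty$ there is a deterministic incremental algorithm that, given $k,\epsilon,\xi,L$, satisfies (1) whenever $\|A\|_p^p\le e^L\xi$. On admissible inputs its dimension is*

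$$O\!\left(\frac{k^{p/2}}{\epsilon^{p-1}}\cdot L\cdot\log^{3p/2+3}\frac{2k}{\epsilon}\right),$$

*and for $p=2$ it is $O\big(\frac k\epsilon(L+\log\frac{2k}\epsilon)\big)$. If $\mathrm{OPT}>\xi$, these bounds are multiplied by $O(\log(2+\mathrm{OPT}/\xi))$.*

The bounds do not depend on $d$ or $n$. On admissible inputs, the two theorems determine the deterministic dimension in all three parameters, up to $\mathrm{polylog}(k/\epsilon)$. For fixed small $\epsilon$ they also determine the randomized dimension, up to $\mathrm{polylog}(k)$. For example, fourth powers require about $k^2L$ dimensions, while $k$ suffice offline. To our knowledge, no incremental $(1+\epsilon)$ guarantee for $p>2$ has been published.

*Scope.* The lower bounds concern Definition I.1. They do not cover embeddings whose decoder is chosen freely in hindsight, or column selection evaluated only at the end of the stream. For randomized algorithms a gap of $1/\epsilon$ remains, besides the logarithms. We do not treat $p<2$. Each step of our algorithm consists of convex minimizations and singular value decompositions. We assume that these are exact, and do not analyze running time.

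### B. Related work

Online PCA with additive error was studied in [5], and for the spectral norm by Karnin and Liberty [10]. Braverman et al. [6] showed how to select $O(\frac k\epsilon\log n\log^2\kappa)$ columns online for Frobenius error measured at the end, where $\kappa$ is a condition number of the stream. Woodruff and Zhou [17] let the subspace change and bound its total movement. Nikolov, Tang and Ullman [13] build exact factorizations online, minimizing the $\gamma_2$ norm instead of the dimension.

Entrywise error has mostly been studied offline [7], [15]. The closest work is by Woodruff and Yasuda [16]. For $p>2$ they give offline algorithms with ratio $O(k^{1/2-1/p})$ in norm using $O(k\log n)$ columns, and with ratio $1+\epsilon$ at rank $\tilde O(k^{p/2+1-2/p}\epsilon^{-1-2/p}\log n)$. Their online entrywise results use a reduction that requires $p\le2$.

The expression $k^{p/2}\epsilon^{1-p}$ also governs the query complexity of active $\ell_p$ regression [12], [16], and our use of uniform convexity follows that literature. There the design matrix is visible and one solution is returned at the end. Here both factors are unknown, and every direction ever used is counted.

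### C. Overview of techniques

*The lower bound.* Inner products of random unit vectors in $\mathbb R^k$ give a well known rank $k$ approximation of the identity (see [1], and the related example in [9]). Its off-diagonal entries have $p$th moment about $k^{-p/2}$, so about $k^{p/2}$ of them fit in each column at constant cost. We combine this with the geometrically growing triangular matrix of [4], and replace each row by a block that the algorithm cannot predict.

*A geometric lemma for gradients.* The volume argument of [4] uses the orthogonality of successive residuals. In a general norm one can use their norming functionals instead, as DeVore, Petrova and Wojtaszczyk [9] do for reduced bases. These functionals may be strongly correlated, which leads to a polynomial loss. We show that (1) holds if they are weakly correlated within each phase. The proof uses the log-determinant potential (see [6], [8]), discounted as in [14].

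*Decorrelation.* The main step is to force weak correlation while adding few directions. For $p=2$, the eigenvector rule of [5], [10] does this. For $p>2$, we reweight the coordinates in the spirit of Lewis [11], and use a matrix exponential potential as in [2].

The weights must change as data arrive, and each change invalidates the directions added earlier. Adding them all again would square the dimension. We prove that the potential also bounds the movement of the matrix of required directions. Its increments can then be covered on a binary counter schedule [3], with polylogarithmic overhead.

## II. Notation and preliminaries

Let $q=p/(p-1)$. We write $|x|$ for the Euclidean norm of a vector, $\|G\|$ for the spectral norm, and $X(i)$ for the $i$th row or entry of $X$. Logarithms are natural. We use three classical facts.

- *John's theorem.* Every $k$-dimensional normed space has a Euclidean norm with $\|u\|\le|u|\le\sqrt k\|u\|$.
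- *Golden–Thompson inequality.* For symmetric $P,Q$, we have $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$.
- *Khintchine's inequality.* A sum of $k$ independent uniform signs has $p$th absolute moment at most $(pk)^{p/2}$.

The function $f(x)=\operatorname{sign}(x)|x|^{p-1}$ satisfies $(f(x)-f(y))(x-y)\ge2^{2-p}|x-y|^p$. Integrating along a segment, and applying $f$ entrywise, gives for all $r,h\in\mathbb R^d$

$$\|r+h\|_p^p\ge\|r\|_p^p+p\langle f(r),h\rangle+2^{2-p}\|h\|_p^p .\tag{2}$$

A *weighted functional* is a pair $(m,\phi)$ with $0<m\le1$ and $\|\phi\|_q=1$. A sequence of such pairs is *$\Gamma$-spread* if

$$\sum_t m_t\langle\phi_t,g\rangle^2\le\Gamma\|g\|_p^2\qquad\text{for all }g\in\mathbb R^d .$$

### A. A geometric lemma

The next lemma bounds the correlation between spread functionals and a low rank sequence. The hypothesis is that each functional annihilates perturbed copies of all the terms seen so far.

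**Lemma II.1.** *Let $b\ge2$, and let $(m_t,\phi_t)$, $t\le n$, be weighted functionals of total weight $W$. Suppose they are divided into consecutive $\Gamma$-spread phases, all but the last of weight at least $b$. Let $u_1,\dots,u_n$ lie in a subspace of dimension at most $k$, and let $h_1,\dots,h_n$ satisfy $\langle\phi_t,u_s+h_s\rangle=0$ for all $s\le t$. Then*

$$\sum_tm_t\langle\phi_t,u_t\rangle\le\sqrt{k\Big(\frac Wb+\Lambda\Big)}\cdot\sqrt{\frac W{b^2}+3\Gamma\sum_tm_t\|h_t\|_p^2},$$

*where $\Lambda=\log\big(1+2b^3+b^2\sum_tm_t\|u_t\|_p^p\big)$.*

*Proof:* The bound increases with $k$, so assume the subspace has dimension exactly $k$. Identify it with $\mathbb R^k$ by John's theorem. The restriction of $\phi_t$ is then represented by a vector $\omega_t$ with $|\omega_t|\le1$. Let $W_t=m_1+\dots+m_t$, and define

$$S_t=b^{-2}I+\sum_{s\le t}e^{-(W_t-W_s)/b}m_su_su_s^T,\qquad\tau_t=m_tu_t^TS_t^{-1}u_t .$$

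Since $S_t-m_tu_tu_t^T\succeq e^{-m_t/b}S_{t-1}$, we have $(1-\tau_t)\det S_t\ge e^{-km_t/b}\det S_{t-1}$. Therefore

$$\sum_t\tau_t\le kW/b+\log\det(b^2S_n).$$

Comparison with an integral gives $\sum_se^{-(W-W_s)/b}m_s\le e^{1/b}b\le2b$. Also $|u_s|^2\le k(1+\|u_s\|_p^p)$. Hence $\operatorname{tr}(b^2S_n)\le ke^\Lambda$, and the AM–GM inequality yields $\sum_t\tau_t\le k(W/b+\Lambda)$.

By Cauchy–Schwarz, $m_t\langle\phi_t,u_t\rangle\le\sqrt{\tau_t}\sqrt{m_t\omega_t^TS_t\omega_t}$. The orthogonality hypothesis gives

$$\sum_tm_t\omega_t^TS_t\omega_t\le\frac W{b^2}+\sum_sm_s\sum_{t\ge s}e^{-(W_t-W_s)/b}m_t\langle\phi_t,h_s\rangle^2 .$$

If $t$ lies $j\ge1$ phases after $s$, then $W_t-W_s\ge(j-1)b$. So the inner sum is at most $(1+\sum_{j\ge0}e^{-j})\Gamma\|h_s\|_p^2\le3\Gamma\|h_s\|_p^2$. Applying Cauchy–Schwarz to the sum over $t$ completes the proof. ∎

## III. A $(1+\epsilon)$ approximation

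In this section we prove Theorem I.3 for admissible inputs. We use the following procedure, which is constructed in Section IV.

**Lemma III.1.** *For every $b\ge2$ there is a deterministic online procedure* Decorrelate *that receives weighted functionals of total weight at most $2b$, and may emit vectors after each one. Suppose every $\phi_t$ is orthogonal to all vectors emitted before it arrives. Then:*

1. *The sequence is $\Gamma$-spread, with $\Gamma=O(b^{1-2/p}\log b)$.*
2. *The procedure emits $O(b\log^{p+2}b)$ vectors.*

*For $p=2$, one can take $\Gamma=2$, and at most $2b$ vectors are emitted.*

### A. Outline and description of the algorithm

Each column receives a weight $m_t$ determined by its residual. This plays the role of the sampling probability in [4]. Instead of sampling, we pass the weight and the gradient of the residual to Decorrelate. A phase ends when its weight reaches $b$.

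For a sufficiently large constant $C$, set

$$b=Ck^{p/2}\epsilon^{1-p}\log^{p/2}(2k/\epsilon),\qquad L_0=L+\log b,\qquad\lambda_0=\frac{\xi}{bL_0}.$$

> **Algorithm 1** Incremental approximation with threshold $\lambda$
>
> Set $V=\{0\}$ and start a copy of Decorrelate. For each arriving $a_t\notin V$:
>
> 1. Let $v_t$ be the $\ell_p$-nearest point to $a_t$ in $V$. Set $e_t=\|a_t-v_t\|_p$ and $r_t=(a_t-v_t)/e_t$.
> 2. Set $m_t=\min(1,e_t^p/\lambda)$ and $\phi_t=f(r_t)$.
> 3. Pass $(m_t,\phi_t)$ to Decorrelate, and add the emitted vectors to $V$.
> 4. If $m_t=1$, add $a_t$ to $V$.
> 5. If the current copy has received weight at least $b$, replace it by a fresh copy. This starts a new phase.

### B. Analysis

Columns that already lie in $V$ cost nothing, and we omit them from all sums. We have $\|\phi_t\|_q=1$, and the optimality of $v_t$ gives $\phi_t\perp V_{t-1}$. Each phase has weight less than $b+1\le 2b$, so Lemma III.1 applies to it. With $W=\sum_tm_t$, it follows that

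$$\mathrm{cost}\le\lambda W,\qquad\dim V_n=O\big((W+b)\log^{p+2}b\big).\tag{3}$$

For $p=2$ the logarithmic factor is absent. It remains to bound $W$.

**Lemma III.2.** *If $\|A\|_p^p\le e^L\xi$ and $\lambda\ge\lambda_0$, then*

$$W\le\frac{\mathrm{OPT}}\lambda+\frac\epsilon8(W+bL_0).$$

*Proof:* Let $B$ be an optimal matrix of rank at most $k$, with columns $B_t$. Define

$$u_t=B_t/e_t,\qquad g_t=(a_t-B_t)/e_t,\qquad h_t=g_t-r_t .$$

Then $u_s+h_s=v_s/e_s\in V_{s-1}$, so $\langle\phi_t,u_s+h_s\rangle=0$ for $s\le t$. Since $m_t\le e_t^p/\lambda$ and $\|B\|_p\le2\|A\|_p$,

$$\sum_tm_t\|g_t\|_p^p\le\mathrm{OPT}/\lambda,\qquad\sum_tm_t\|u_t\|_p^p\le2^pe^LbL_0 .$$

Thus Lemma II.1 applies with $\Lambda=O(L_0)$.

By (2), $\|g_t\|_p^p\ge1-p\langle\phi_t,u_t\rangle+2^{2-p}\|h_t\|_p^p$. Let $H=\sum_tm_t\|h_t\|_p^p$. Summing with weights $m_t$ gives

$$W-\mathrm{OPT}/\lambda\le p\sum_tm_t\langle\phi_t,u_t\rangle-2^{2-p}H .$$

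Put $W'=W+b\Lambda$ and $\delta=\sqrt{3k\Gamma/b}$. Hölder's inequality gives $\sum_tm_t\|h_t\|_p^2\le W^{1-2/p}H^{2/p}$. Using Lemma II.1, the bound $k\le b$, and then Young's inequality, we obtain

$$W-\mathrm{OPT}/\lambda\le\frac{pW'}b+p\,\delta\,(W')^{1/q}H^{1/p}-2^{2-p}H\le O\big(b^{-1}+\delta^q\big)\,W' .$$

Now $W'=O(W+bL_0)$ and $\delta^2=O(kb^{-2/p}\log b)$. For our choice of $b$, the ratio $(b^{-1}+\delta^q)/\epsilon$ tends to zero as $C\to\infty$, uniformly in $k$ and $\epsilon$. A large enough $C$ therefore gives the claim. ∎

*Proof of Theorem I.3 for admissible inputs:* Take $\lambda=\lambda_0$. Lemma III.2 gives

$$\lambda W\le\frac{\mathrm{OPT}+\epsilon\xi/8}{1-\epsilon/8},$$

which implies (1) by (3). Since $\mathrm{OPT}\le\xi$, it also gives $W\le2bL_0$. Substituting this in (3) yields the stated dimensions. For $p=2$ we have $\delta^2=6k/b$, so the proof of Lemma III.2 works with $b=Ck/\epsilon$. This gives the sharper bound. ∎

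## IV. Decorrelating the gradients

We now prove Lemma III.1.

### A. The Euclidean case

For $p=2$, maintain $\Sigma_t=\sum_{s\le t}m_s\phi_s\phi_s^T$. While $\Sigma_t$ has an eigenvector with eigenvalue at least $1$ that is orthogonal to all emitted vectors, emit it.

Later functionals are orthogonal to an emitted vector, so it remains an eigenvector with the same eigenvalue. On the orthogonal complement, the eigenvalues are below $1$ before each step and below $2$ after it. Hence $\Sigma_t\preceq2I$, and at most $\operatorname{tr}\Sigma_t\le2b$ vectors are emitted.

### B. The case $p>2$

*1) Description of the procedure:* The state is a matrix $F$ with $d$ rows, together with a vector $\rho\in(0,\infty)^d$ of row scales. Let $\gamma=1-2/p$, and define

$$M=\operatorname{diag}\big(\rho(i)^{p-2}\big),\qquad G=F^TM^{-1}F,\qquad X=M^{-1}Fe^{G/2},$$

$$\Psi(F,\rho)=\operatorname{tr}(e^G-I)+\gamma\|\rho\|_p^p,\qquad\Theta=\operatorname{tr}(e^G-I)+2\|\rho\|_p^p .$$

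The potential $\Psi$ grows slowly as long as new functionals are nearly orthogonal to the columns of $X$. The related quantity $\Theta$ measures the movement of $X$.

A subscript $t$ denotes the value after step $t$. To compare two times, we pad $F$ with zero columns. This pads $G$ and $X$ with zeros, and leaves $\Psi$ and $\Theta$ unchanged.

Let $\ell=\log(1+23b)$ and $\Theta^*=46b/\gamma$. Let $J$ be the least positive integer such that, with $\eta^2=2^{2-p}J^{-p}$,

$$9\ell\,\Theta^*/\eta^2<2^{J-1}.\tag{4}$$

Then $J=O(\log b)$. For an integer $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit cleared.

> **Algorithm 2** Decorrelate, for $p>2$
>
> Start with $F_0$ empty, $\rho_0(i)=d^{-1/p}$ for all $i$, $j=0$ and $t_0=0$. On receiving $(m_t,\phi_t)$:
>
> 1. Write $\phi_t=\phi_t^{\rm lo}+\phi_t^{\rm hi}$, where $\phi_t^{\rm lo}$ keeps the entries with $|\phi_t(i)|^q\le\rho_{t-1}(i)^p$.
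> 2. Append the column $\sqrt{m_t}\,\phi_t^{\rm lo}$ to $F$.
> 3. Let $\rho_t$ minimize $\Psi(F_t,\rho)$ subject to $\rho(i)^p\ge\rho_{t-1}(i)^p+m_t|\phi_t(i)|^q$ for all $i$.
> 4. If $9\ell(\Theta_t-\Theta_{t_j})>\eta^2$, declare a *checkpoint*. Increase $j$ by one, and set $t_j=t$ and $\Delta_j=X_{t_j}-X_{t_{j^-}}$. Take a singular value decomposition of $M_t^{1/2}\Delta_j$. Emit $\Delta_jw$ for each right singular vector $w$ whose singular value exceeds $\eta$.

The minimum in step 3 exists because $\Psi$ is continuous and coercive on the feasible set. The problem is convex in the variables $\rho(i)^{2-p}$.

*2) Analysis:* We begin with the bounds provided by steps 1 and 3.

**Lemma IV.1.** *For all $t$ and $i$ we have $|X_t(i)|\le\rho_t(i)$. Moreover, $|M_{t-1}^{-1/2}\phi_t^{\rm lo}|\le1$ and $|X_{t-1}^T\phi_t^{\rm hi}|\le1$.*

*Proof:* We have $G=\sum_i\rho(i)^{2-p}F(i)^TF(i)$ and $F(i)e^GF(i)^T=\rho(i)^{2p-4}|X(i)|^2$. Hence

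$$\frac{\partial\Psi}{\partial\rho(i)}=(p-2)\,\rho(i)^{p-3}\big(\rho(i)^2-|X(i)|^2\big).$$

Increasing $\rho(i)$ is always feasible, so this derivative is nonnegative at the minimizer. This proves the first claim.

On the support of $\phi_t^{\rm lo}$ we have $\rho_{t-1}(i)\ge|\phi_t(i)|^{q-1}$, and so $\rho_{t-1}(i)^{2-p}\phi_t(i)^2\le|\phi_t(i)|^q$. On the support of $\phi_t^{\rm hi}$ we have $|X_{t-1}(i)|\,|\phi_t(i)|\le\rho_{t-1}(i)|\phi_t(i)|\le|\phi_t(i)|^q$. Summing over $i$ proves the other two claims. ∎

The next lemma bounds the movement of $X$, including the movement caused by changes of scale. Its proof is in Section VII-A.

**Lemma IV.2.** *The sequence $\Theta_t$ is nondecreasing. If $s\le t$ and $\|G_t\|\le\ell$, then*

$$\|M_t^{1/2}(X_t-X_s)\|_F^2\le9\ell\,(\Theta_t-\Theta_s).$$

We can now establish the main invariant.

**Lemma IV.3.** *Under the hypothesis of Lemma III.1, the following hold for every $t$.*

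*(a) $\Psi_t\le1+11\sum_{s\le t}m_s\le23b$.*

*(b) If $\|\phi\|_q=1$ and $\phi$ is orthogonal to all vectors emitted up to step $t$, then $|X_t^T\phi|\le1$.*

*Proof:* Statement (a) holds at $t=0$. We show that (a) up to time $t$ implies (b) at time $t$, and that this implies (a) at time $t+1$.

*From (a) to (b).* By (a), $\|G_s\|\le\ell$ and $\Theta_s\le\Theta^*$ for all $s\le t$. Between consecutive checkpoints, $\Theta$ increases by more than $\eta^2/(9\ell)$. By (4), the current checkpoint index therefore satisfies $j<2^{J-1}$. Consequently

$$X_t=(X_t-X_{t_j})+\Delta_j+\Delta_{j^-}+\cdots$$

has at most $J$ terms.

Let $\Delta$ be one of these terms, and let $\rho$ and $M$ be taken at the later of its two times. By Lemma IV.1, $|\Delta(i)|\le2\rho(i)$.

The vector $\Delta^T\phi$ is orthogonal to the right singular vectors of $M^{1/2}\Delta$ with singular value above $\eta$. For the checkpoint terms this follows from the emission rule. For the first term there are no such singular values, by Lemma IV.2 and the test in step 4.

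If $\Delta^T\phi\ne0$, let $w=\Delta^T\phi/|\Delta^T\phi|$. Then $|M^{1/2}\Delta w|\le\eta$, and

$$|\Delta^T\phi|^p=\langle\phi,\Delta w\rangle^p\le\|\Delta w\|_p^p\le\sum_i(2\rho(i))^{p-2}(\Delta w)(i)^2\le2^{p-2}\eta^2=J^{-p}.$$

Adding the at most $J$ terms gives (b).

*From (b) to (a).* Let $(m,\phi)$ be the next input. Put $Z=M_t^{-1/2}F_t$ and $x=M_t^{-1/2}\phi^{\rm lo}$. By (b) and Lemma IV.1, we have $|x|\le1$ and $|X_t^T\phi^{\rm lo}|\le2$.

First keep the scales at $\rho_t$. The matrices $ZZ^T$ and $G_t=Z^TZ$ have the same nonzero eigenvalues, and appending the new column replaces $ZZ^T$ by $ZZ^T+mxx^T$. We have $e^{mxx^T}\preceq I+2mxx^T$, and $e^y\le1+ye^y$ for all $y$. By the Golden–Thompson inequality, $\Psi$ increases by at most

$$2m\,x^Te^{ZZ^T}x\le2m\big(|x|^2+x^TZe^{G_t}Z^Tx\big)=2m\big(|x|^2+|X_t^T\phi^{\rm lo}|^2\big)\le10m .$$

Next raise the scales to the lower bounds in step 3. This decreases $G$ in the semidefinite order, so it does not increase $\operatorname{tr}e^G$. It adds $\gamma m\le m$ to the second term of $\Psi$. The minimizer does at least as well, so $\Psi_{t+1}\le\Psi_t+11m$. ∎

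The entries left out of $F$ need a separate bound, proved in Section VII-B. The reason it holds is that a row's scale grows geometrically while its entries are being left out.

**Lemma IV.4.** *Under the hypothesis of Lemma III.1, for all $g$,*

$$\sum_tm_t\langle\phi_t^{\rm hi},g\rangle^2=O(b^{1-2/p}\log b)\,\|g\|_p^2 .$$

*Proof of Lemma III.1:* In the final state, Lemma IV.3 gives $\|G\|\le\ell$ and $\|\rho\|_p^p\le23b/\gamma$. By Hölder's inequality,

$$\sum_tm_t\langle\phi_t^{\rm lo},g\rangle^2=|F^Tg|^2\le\|G\|\cdot g^TMg\le\ell\,(23b/\gamma)^{1-2/p}\|g\|_p^2 .$$

Together with Lemma IV.4, this proves part 1.

By Lemma IV.2, checkpoint $j$ emits at most $9\ell(\Theta_{t_j}-\Theta_{t_{j^-}})/\eta^2$ vectors. Among indices $j$ with the same lowest nonzero digit, the intervals $(j^-,j]$ are disjoint. The total is therefore at most $J\cdot9\ell\Theta^*/\eta^2=O(b\log^{p+2}b)$. ∎

## V. Removing the assumption on $\xi$

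We use doubling, as in [4]. Epoch $j=0,1,\dots$ runs a fresh copy of Algorithm 1 with threshold $\lambda_j=2^j\lambda_0$. It ends once its weight $W^{(j)}$ reaches $bL_0$. The reported subspace is the sum of the subspaces of all epochs.

*Proof of Theorem I.3:* Let $P=\sum_j\lambda_jW^{(j)}$, which bounds the cost. Every epoch except the last has weight at least $bL_0$, so $\sum_j\lambda_jbL_0\le\xi+2P$. The optimal errors of the epochs sum to at most $\mathrm{OPT}$. Applying Lemma III.2 to each epoch and summing gives

$$P\le\mathrm{OPT}+\frac\epsilon8(3P+\xi).$$

Hence $P\le(1+\epsilon)\mathrm{OPT}+\epsilon\xi$, which proves (1).

If epoch $j$ is completed, then $P\ge2^j\xi$. So there are $O(\log(2+\mathrm{OPT}/\xi))$ epochs. Each has weight at most $bL_0+1$, and (3) bounds its dimension as before. ∎

## VI. Tightness of the bounds

We now prove Theorem I.2. Set

$$\theta=16\epsilon,\qquad\beta=\frac{\theta^{1-p}}{12}\Big(\frac kp\Big)^{p/2},\qquad N=\lfloor\beta L/2\rfloor .$$

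For small enough $\epsilon_0$ we have $\theta\le1$ and $\beta\ge4$. Thus $N=\Theta(k^{p/2}\epsilon^{1-p}L)$. By rescaling, we may assume $\xi=N$.

**Lemma VI.1.** *There are $N\times N$ matrices $T$ and $K$ with the following properties.*

1. *$T$ is upper triangular with unit diagonal, and $\|T\|_p^p\le e^LN$.*
2. *$K$ has rank at most $k$. Its diagonal entries equal $\theta$, and it agrees with $T$ above the diagonal.*
3. *$\sum_{j>t}|K_{jt}|^p\le\theta N/4$.*

*Proof:* Choose $c_1,\dots,c_N$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. Let

$$K_{jt}=\theta\,e^{(t-j)/(p\beta)}\langle c_j,c_t\rangle .$$

This matrix has rank at most $k$ and diagonal $\theta$. Its entries above the diagonal determine $T$.

For $j\ne t$, Khintchine's inequality gives

$$\mathbb E|K_{jt}|^p\le\theta^p(p/k)^{p/2}e^{(t-j)/\beta}=\frac{\theta}{12\beta}\,e^{(t-j)/\beta}.$$

We have $\sum_{i\ge1}e^{-i/\beta}\le\beta$ and $\sum_{i=1}^{N-1}e^{i/\beta}\le\beta e^{L/2}$. So the expected sums of $|K_{jt}|^p$ below and above the diagonal are at most $\theta N/12$ and $e^{L/2}\theta N/12$, respectively.

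By Markov's inequality, some choice of the vectors makes both sums at most three times these bounds. This gives property 3, and $\|T\|_p^p\le N(1+e^{L/2}/4)\le e^LN$. ∎

Divide the coordinates into $N$ blocks. Let $z_j$ be a vector supported on block $j$ with $\|z_j\|_p=1$, and put

$$y_t=\sum_{j\le t}T_{jt}z_j .$$

Our inputs consist of multiples of these vectors. Let $x_t\le1$ be the sum of the $p$th powers of the multipliers used for $y_t$. The vectors $\sum_jK_{jt}z_j$ span at most $k$ dimensions. Using them as approximations, and noting that the blocks are disjoint, we get

$$\|A\|_p^p\le e^LN,\qquad\mathrm{OPT}\le(1-\theta)\sum_tx_t+\theta N/4\le N .\tag{5}$$

All such inputs are therefore admissible. On them, (1) implies

$$\mathrm{cost}\le\mathrm{OPT}+2\epsilon N .\tag{6}$$

*Proof of Theorem I.2, part 1:* Suppose the dimension is below $N/2$ on every admissible input. Use blocks of size $N$, and let $s=\lceil1/\epsilon\rceil$. We build the input in $N$ rounds by simulating the algorithm. Every prefix is admissible by (5).

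At the start of round $t$, the current subspace $V$ has dimension less than $N$. So there is a vector $\phi\perp V$ supported on block $t$ with $\|\phi\|_q=1$. Choose $z_t$ on this block with $\|z_t\|_p=1$ and $\langle\phi,z_t\rangle=1$. Then $\langle\phi,y_t\rangle=1$, so $y_t$ has distance at least $1$ from $V$.

Send copies of $s^{-1/p}y_t$. End the round after $s$ copies, or as soon as the subspace grows.

Every copy except possibly the last costs at least $1/s$. Hence $\mathrm{cost}\ge\sum_tx_t-\epsilon N$. The subspace grows in fewer than $N/2$ rounds, and all other rounds have $x_t=1$. By (5),

$$\mathrm{cost}-\mathrm{OPT}\ge\theta\sum_tx_t-\theta N/4-\epsilon N\ge\theta N/4-\epsilon N=3\epsilon N .$$

This contradicts (6). So the dimension reaches $N/2$ on some admissible input. ∎

*Proof of Theorem I.2, part 2:* Use blocks of size $s=\lceil pN\rceil$. Let $z_t=s^{-1/p}\sigma_t$, where the $\sigma_t$ are independent uniform sign vectors. Send $y_1,\dots,y_N$ once each. Let $R$ be the expected final dimension, over both the input and the algorithm's randomness.

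Let $U_t$ be the restriction of $V_{t-1}$ to block $t$, and let $\Pi_t$ be the orthogonal projection onto $U_t$. Define

$$d_t=\min_{u\in U_t}\|z_t-u\|_p^p\le1 .$$

By the power mean inequality and Bernoulli's inequality,

$$d_t\ge\big(1-|\Pi_t\sigma_t|^2/s\big)^{p/2}\ge1-\frac p{2s}|\Pi_t\sigma_t|^2 .$$

The earlier columns do not involve $\sigma_t$, so $\mathbb E|\Pi_t\sigma_t|^2=\mathbb E\dim U_t\le R$. It follows that the nonnegative random variable

$$D=\sum_t(1-d_t)+\dim V_N$$

has expectation at most $3R/2$.

If the subspace does not grow at step $t$, that column costs at least $d_t$. Thus $\mathrm{cost}\ge N-D$. By (5), $\mathrm{OPT}\le N-12\epsilon N$, so (6) forces $D\ge10\epsilon N$.

This event has probability at least $1/2$. Hence $3R/2\ge5\epsilon N$, and some fixed admissible input has expected dimension at least $3\epsilon N$. ∎

## VII. Proofs of technical lemmas

### A. Proof of Lemma IV.2

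Let $\nu=\|\rho_t\|_p^p-\|\rho_s\|_p^p$. By step 3 of Algorithm 2, $\nu\ge\sum_{s<j\le t}m_j$. Write $\mu_i\le\mu_i'$ for the diagonal entries of $M_s$ and $M_t$. Lemma IV.1 gives

$$\sum_i(\mu_i'-\mu_i)|X_s(i)|^2\le\sum_i(\mu_i'-\mu_i)\rho_s(i)^2\le\nu .\tag{7}$$

For real $x,y$ we have

$$(e^{x/2}-e^{y/2})^2\le e^x-e^y-e^y(x-y),$$

since this is equivalent to $e^{(x-y)/2}\ge1+(x-y)/2$. Apply it to each pair consisting of an eigenvalue $x$ of $G_t$ and an eigenvalue $y$ of $G_s$. Weight the pair by the squared inner product of the corresponding unit eigenvectors, and sum, as in the proof of Klein's inequality. We obtain

$$\|e^{G_t/2}-e^{G_s/2}\|_F^2\le\operatorname{tr}e^{G_t}-\operatorname{tr}e^{G_s}+\operatorname{tr}\big(e^{G_s}(G_s-G_t)\big).$$

The matrix $e^{G_s}$ is block diagonal, and equals the identity on the indices added after time $s$. Those indices make a nonpositive contribution to the last trace. The remaining indices contribute

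$$\sum_i\Big(\frac1{\mu_i}-\frac1{\mu_i'}\Big)\mu_i^2|X_s(i)|^2,$$

which is at most $\nu$ by (7). Therefore

$$\|e^{G_t/2}-e^{G_s/2}\|_F^2+\nu\le\Theta_t-\Theta_s .\tag{8}$$

In particular, $\Theta$ is nondecreasing.

Since $(F_t-F_s)e^{G_s/2}=F_t-F_s$, we can write

$$X_t-X_s=M_t^{-1}F_t\big(e^{G_t/2}-e^{G_s/2}\big)+M_t^{-1}(F_t-F_s)+(M_t^{-1}M_s-I)X_s .$$

Multiply on the left by $M_t^{1/2}$, and consider the squared Frobenius norms of the three terms.

- The first is at most $\ell(\Theta_t-\Theta_s)$, by (8) and $\|M_t^{-1/2}F_t\|^2=\|G_t\|\le\ell$.
- The second is $\sum_{s<j\le t}m_j|M_t^{-1/2}\phi_j^{\rm lo}|^2\le\nu$, by Lemma IV.1 and $M_t\succeq M_{j-1}$.
- The third is $\sum_i\mu_i'(1-\mu_i/\mu_i')^2|X_s(i)|^2\le\nu$, by (7).

By (8), $\nu\le\Theta_t-\Theta_s$. The lemma now follows from the triangle inequality and $(\sqrt\ell+2)^2\le9\ell$. ∎

### B. Proof of Lemma IV.4

Let $\rho$ be the final vector of scales, and let $Q=\|\rho\|_p^p$. By step 3 and Lemma IV.3,

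$$1+\sum_tm_t\le Q\le23b/\gamma .$$

Write $\phi_t^{\rm hi}=\psi_t+\psi_t'$, where $\psi_t'$ keeps the entries with $|\phi_t(i)|^q\le\rho(i)^p/Q^2$. Then $\|\psi_t'\|_q^2\le Q^{-2/q}\le1/Q$, and so

$$\sum_tm_t\langle\psi_t',g\rangle^2\le\|g\|_p^2 .$$

Now fix a row $i$, and consider the nondecreasing sequence $\alpha_t=\rho_t(i)^p+\rho(i)^p/Q^2$. Over the whole run it grows by a factor of at most $1+Q^2$. If $\psi_t(i)\ne0$, then $|\phi_t(i)|^q\ge\alpha_{t-1}/2$, and step 3 gives

$$\alpha_t\ge(1+m_t/2)\,\alpha_{t-1}\ge e^{m_t/3}\alpha_{t-1}.$$

The steps with $\psi_t(i)\ne0$ therefore have total weight at most $3\log(1+Q^2)$. Since $\|\psi_t\|_q\le1$,

$$\sum_tm_t|\langle\psi_t,g\rangle|^p\le\sum_tm_t\sum_{i:\,\psi_t(i)\ne0}|g(i)|^p\le3\log(1+Q^2)\,\|g\|_p^p .$$

Hölder's inequality turns this into

$$\sum_tm_t\langle\psi_t,g\rangle^2\le(2b)^{1-2/p}\big(3\log(1+Q^2)\big)^{2/p}\|g\|_p^2 .$$

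Combining the bounds for $\psi_t$ and $\psi_t'$ proves the lemma. ∎
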